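\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A coordinate pattern search method for nonsmooth constrained optimization with a long nonmonotone memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pattern search method that moves only along the coordinate directions is analyzed for Lipschitz objective functions and feasible sets with Lipschitz boundary, known only through a membership test. It backtracks at random and compares each trial value with a reference value, the largest of the last $M_k$ accepted values, rounded up by an amount that may be summable. No coordinate direction need be a feasible descent direction. Nevertheless, for growing memory, the reference value converges almost surely on every such problem to the value at a Clarke stationary limit point if and only if $\sum_k M_k^{-2}=\infty$. On convex programs, a fixed polynomial memory without rounding gives polynomial complexity. Every bounded memory with summable rounding fails on a piecewise linear convex problem in two variables.
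\end{abstract}
\hrulefill

\section{Introduction}

We study the derivative-free solution of
\begin{equation}\label{problem}
\begin{array}{ll}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in\Omega,
\end{array}
\end{equation}
where $\Omega$ is a nonempty closed subset of a box, scaled to be $Q=[0,1]^n$, and $f:\Omega\to\mathbb R$ is Lipschitz continuous. We can test whether a point is feasible and, if it is, evaluate $f$ there. No derivatives, constraint normals or projections are available. This is the usual situation when a simulation supplies both the objective and the constraints.

Pattern search goes back to Hooke and Jeeves \cite{HJ61}. Its convergence theory \cite{KLT03,LT99,T97} rests on one fact: at a nonstationary point, some polled direction is a feasible descent direction. For the coordinate directions this holds when $f$ is smooth and $\Omega$ is a box, but it fails at kinks and at oblique constraints. For instance, if $0<\sigma<1$ and
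\begin{equation}\label{example}
f(x)=|x^{(1)}-x^{(2)}|+\sigma\,(x^{(1)}+x^{(2)}),\qquad \Omega=[0,1]^2,
\end{equation}
then every coordinate move from a diagonal point increases $f$, although only the origin is stationary. The established remedies change the directions. They are adapted to the constraints \cite{LT00}, bent by a projection \cite{JLM25}, or made dense in the unit sphere \cite{AD06,FLLR14}.

A separate line of work changes the acceptance test. Grippo, Lampariello and Lucidi \cite{GLL86} compare a trial value with the largest of the last $M$ values. This rule was brought to derivative-free optimization in \cite{DMR08}, with a summable tolerance $\eta_k$. Frau and Pilotta \cite{FP18} combined it with coordinate directions for smooth bound constrained problems, and proposed to treat linear constraints by using directions generated by those constraints. Recently, Ding, Tran and Vicente \cite{DTV26} proved that direct search with the max rule has the same $O(\varepsilon^{-2})$ complexity on smooth problems as monotone search. These works ask whether nonmonotonicity preserves the guarantees of the monotone method.

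Here we show that it can remove the need for other directions altogether. We prove three results about one coordinate search algorithm, whose memory at iteration $k$ is $M_k$.
\begin{enumerate}
\item With growing memory, the algorithm reaches Clarke stationarity almost surely, for nonconvex $f$ and $\Omega$, precisely when $\sum M_k^{-2}=\infty$ (Theorem \ref{main}). The notion of stationarity is the one obtained in \cite{AD06} from dense directions. One schedule, $M_k\approx\sqrt k$, serves for all problems.
\item On convex programs, the max rule with a fixed polynomial memory and no tolerance has polynomial complexity (Theorem \ref{convex}).
\item On (\ref{example}), the algorithm can stall whenever its memory is at most $1/(20\sigma)$, and a summable tolerance does not prevent this (Theorem \ref{short}).
\end{enumerate}
The algorithm differs from that of \cite{FP18} in three ways. It visits the coordinates cyclically with random backtracking, it has no sufficient decrease term, and its tolerance enters by rounding.

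The backtracking is Neal's shrinkage procedure from slice sampling \cite{N03}, so the iterates perform a random walk in a shrinking sublevel set. Related walks appear in improving hit-and-run \cite{Z93} and nested sampling \cite{S06}, and past values serve as thresholds in late acceptance hill climbing \cite{BB17}. Random walks are known to solve convex programs \cite{BV04,KV06}, with much better exponents than ours. In those algorithms the target distribution stays fixed while the walk mixes. Under the max rule it depends on the recent path and may change at any step, which is the main difficulty here. The form of Theorem \ref{main} recalls Hajek's criterion for cooling schedules \cite{H88}. From Kook and Vempala \cite{KV26} we borrow a spectral gap bound and the idea of testing against the divergence of a vector field.

Section 2 collects definitions and properties of the line search, and Section 3 states the algorithm. Section 4 proves the convergence theorem. Section 5 contains the complexity bound and the comparison with short memory, and Section 6 concludes.

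\subsection*{Notation}
We write $x^{(i)}$ for the $i$-th coordinate of $x$, $e^{(i)}$ for the $i$-th coordinate vector, $B(x,\rho)$ for a closed ball and $|E|$ for Lebesgue measure. The norm $\|\cdot\|$ is Euclidean for vectors and the $L^2$ norm for functions. Finally, $S(r)=\{x\in\Omega: f(x)\le r\}$.

\section{Definitions and preliminary results}

We use the stationarity notion of \cite{AD06}.

\begin{definition}
A vector $u$ is hypertangent to $\Omega$ at $z\in\Omega$ if, for some $\epsilon>0$, we have $x+tw\in\Omega$ whenever $x\in\Omega\cap B(z,\epsilon)$, $w\in B(u,\epsilon)$ and $0\le t\le\epsilon$. The point $z$ is (Clarke) stationary if, for every such $u$,
$$
f^\circ(z;u)=\limsup_{\Omega\ni x\to z,\ t\downarrow0}\frac{f(x+tu)-f(x)}{t}\ge0 .
$$
\end{definition}

\emph{We assume throughout that a hypertangent vector exists at each point of $\Omega$.} This is what we mean by a Lipschitz boundary. It holds for all convex bodies, and for smooth inequality constraints under the Mangasarian--Fromovitz condition. For smooth $f$ on a box, stationary points are KKT points. If $f$ and $\Omega$ are convex, they are global minimizers.

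\begin{definition}
The trial points from $x\in Q$ along coordinate $i$ are generated as follows. Let $I_0=[0,1]$. For $m\ge1$, draw $t_m$ uniformly from $I_{m-1}$ and let $y_m$ be $x$ with its $i$-th coordinate replaced by $t_m$. Cut $I_{m-1}$ at $t_m$ and let $I_m$ be the part containing $x^{(i)}$.

For a Borel set $S\subseteq Q$ and $x\in S$, let $P^S_i(x,\cdot)$ be the law of the first trial point that lies in $S$; its mass may be less than one. The walk in $S$ applies these kernels in cyclic order, and $K^S=P_n^S\cdots P_1^S$ is called a sweep.
\end{definition}

The trial points do not depend on $S$. Hence walks in different sets can be driven by the same random numbers.

We need two standard facts. First, for a Borel function $F$ on an interval $I$,
\begin{equation}\label{rank}
\bigl|\{x\in I:\ |\{t\in I:F(t)\le F(x)\}|<s\}\bigr|\le s,
\end{equation}
because the set on the left is a union of nested sublevel sets of measure less than $s$. The second is L\'evy's extension of the Borel--Cantelli lemma \cite[Chapter VII]{Ne75}: if the variables $\xi_j\in[0,1]$ are adapted to a filtration $(\mathcal G_j)$, then almost surely $\sum\xi_j$ and $\sum\E[\xi_j\mid\mathcal G_{j-1}]$ converge or diverge together.

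\begin{proposition}\label{kernel}
\begin{enumerate}
\item[(a)] If $x\in S\subseteq S'$ and $E\subseteq S$, then $P_i^{S'}(x,E)\le P_i^S(x,E)$.
\item[(b)] $P_i^S$ is self-adjoint on $L^2(S)$, with spectrum in $[0,1]$. It acts on densities as it does on functions, and does not increase their supremum.
\item[(c)] For bounded $g$, the function $P_i^Sg$ is constant on each segment in $S$ parallel to $e^{(i)}$. If $S$ is convex and its chord through $x$ parallel to $e^{(i)}$ has length $\ell>0$, then $P_i^S(x,\cdot)$ is uniform on that chord, and more than $m$ trials are needed with probability at most $(3/4)^m/\ell$.
\item[(d)] For almost every $x\in\Omega$, almost surely some trial point lies in $S(f(x))$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If the first trial point in $S'$ lies in $E$, it is also the first one in $S$.

(b) Fix a line parallel to $e^{(i)}$ and identify its part in $Q$ with $[0,1]$. A history is a list of $m\ge0$ points outside $S$, together with the side kept at each cut. It determines $I_0\supset\dots\supset I_m$. From a starting point $x$, its density is $\prod_{j<m}|I_j|^{-1}$ if $x\in I_m$, and zero otherwise. The next trial is uniform on $I_m$. Therefore, for $x,y\in S$ on this line,
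$$
P_i^S(x,dy)=\Bigl(\int 1_I(x)1_I(y)\,\mu(dI)\Bigr)dy,
$$
where $\mu$ is a positive measure on intervals that does not depend on $x$ or $y$. This kernel is symmetric and positive semidefinite, and its mass is at most one. This gives (b).

(c) A rejected point never separates two points of a segment contained in $S$, so the density above is constant in each variable along such a segment. In the convex case, $m$ rejections imply $|I_m|\ge\ell$. If $x$ divides $I$ into lengths $a$ and $b$, the next interval has expected length $|I|-(a^2+b^2)/(2|I|)\le\frac34|I|$. Markov's inequality completes the argument.

(d) On a fixed line, extend $f$ by $+\infty$ and take $x$ uniform on $[0,1]$. Let $q_m$ be the proportion of $I_m$ on which $f\le f(x)$. Given $I_m$, the point $x$ is uniform on $I_m$, so (\ref{rank}) gives $\PP(q_m<s)\le s$. By Fatou's lemma $\PP(q_m\to0)=0$, hence $\sum q_m=\infty$ almost surely. Since $q_m$ is the conditional probability that trial $m+1$ has value at most $f(x)$, L\'evy's lemma and Fubini's theorem give (d).
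\end{proof}

From now on we omit $S$ when it is clear. For any ordering of the coordinates in the sweep,
\begin{equation}\label{sweep}
\|g-P_ig\|^2\le n\bigl(\|g\|^2-\|Kg\|^2\bigr),\qquad i=1,\dots,n.
\end{equation}
Indeed, put $g_0=g$ and $g_j=P_jg_{j-1}$. By (b), $\|g_j-g_{j-1}\|^2\le\|g_{j-1}\|^2-\|g_j\|^2$ and
$$
\|g-P_ig\|\le\|g-g_{i-1}\|+\|g_{i-1}-g_i\|\le\sum_{j=1}^n\|g_j-g_{j-1}\|.
$$
The Cauchy--Schwarz inequality gives (\ref{sweep}).

The next result takes the place of a descent direction. It says that the walk cannot linger near a part of the boundary that has an inward direction, however that direction is placed relative to the axes. The proof adapts the divergence argument used for convex bodies in \cite{KV26}.

\begin{proposition}\label{hardy}
Let $S\subseteq Q$ be closed and $d(x)=\operatorname{dist}(x,\mathbb R^n\setminus S)$. Let $v$ be a smooth vector field with $\|v(x)\|\le1$ and $|\partial_iv^{(i)}(x)|\le L$ for all $x$ and $i$. Suppose that $0<d\le\sigma/(2nL)$ and $\nabla d^Tv\ge\sigma>0$ almost everywhere on a set $A$. Then there is $\gamma\in(0,1/2)$, depending only on $n,\sigma,L$, such that $\|Kg\|\le(1-2\gamma)\|g\|$ for all $g\in L^2(S)$ that vanish outside $A$.
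\end{proposition}

\begin{proof}
We may take $g$ bounded. The Lipschitz field $X=dv$ vanishes outside the interior $U$ of $S$. Almost everywhere, $|\partial_iX^{(i)}|\le1+L$, and $\operatorname{div}X\ge\sigma/2$ on $A$. A line parallel to $e^{(i)}$ meets $U$ in disjoint open intervals. On each of them $P_ig$ is constant, and $X^{(i)}$ vanishes at both ends. Hence $\int_U(P_ig)^2\partial_iX^{(i)}=0$, and
$$
\frac\sigma2\|g\|^2\le\int_Ug^2\operatorname{div}X=\sum_i\int_U\bigl(g^2-(P_ig)^2\bigr)\partial_iX^{(i)}\le2(1+L)\|g\|\sum_i\|g-P_ig\|.
$$
By (\ref{sweep}), $\|g\|^2-\|Kg\|^2\ge\sigma^2\|g\|^2/(16n^3(1+L)^2)$.
\end{proof}

\section{The nonmonotone coordinate search algorithm \texttt{nmcs}}

The memory lengths are positive integers, fixed in advance, with $M_k\le M_{k+1}\le M_{k+2}\le M_k+1$. The tolerances $\eta_k$ are either all zero or a nonincreasing sequence in $\{1,\frac12,\frac14,\dots\}$. The initial point $x_0$ has a bounded density on $\Omega$, for example the uniform density on a small feasible ball. Iteration $k$ is as follows.

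\begin{algorithm}[\texttt{nmcs}]
\end{algorithm}

\subsubsection*{Step 1: {\it Reference value}}
Compute $f_{\max}(k)=\max\{f(x_j): k-M_k<j\le k,\ j\ge0\}$. Let $R_k$ be $f_{\max}(k)$ rounded up to a multiple of $\eta_k$, or $R_k=f_{\max}(k)$ if $\eta_k=0$.

\subsubsection*{Step 2: {\it Backtracking}}
Generate trial points $y_1,y_2,\dots$ from $x_k$ along coordinate $i(k)=1+(k\bmod n)$. Let $x_{k+1}$ be the first one with $y_m\in\Omega$ and $f(y_m)\le R_k$.

\medskip
We call the set of indices in Step 1 the \emph{window} at $k$. Let $\F_k$ be the information available before the trials of iteration $k$.

If $x_k$ has a density, Step 2 terminates almost surely by Proposition \ref{kernel}(d). Each trial point then has a density, and therefore so does $x_{k+1}$. Thus the algorithm is well defined. Since $f_{\max}(k+1)\le R_k$ and the rounding grids are nested, $R_k$ is nonincreasing. In particular $f(x_j)\le R_k$ for all $j\ge k$. As $k-M_k\to\infty$, we have
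$$
R_\infty:=\lim_k R_k=\limsup_k f(x_k)\qquad\mbox{whenever }\eta_k\to0.
$$

The following comparison lets us replace the moving reference value by fixed levels.

\begin{proposition}\label{compare}
Fix $s<t$ and $\F_s$-measurable levels $r_s,\dots,r_{t-1}$. Given $\F_s$, the law of $(x_{s+1},\dots,x_t)$ restricted to the event
\begin{equation}\label{sandwich}
\max\{f(x_k),f(x_{k+1})\}\le r_k\le R_k\qquad(s\le k<t)
\end{equation}
is at most the measure $\prod_{k=s}^{t-1}1_{S(r_k)}(x_k)\,P^{S(r_k)}_{i(k)}(x_k,dx_{k+1})$.
\end{proposition}

\begin{proof}
Condition successively on $\F_{t-1},\dots,\F_s$, applying Proposition \ref{kernel}(a) to $S(r_k)\subseteq S(R_k)$ each time.
\end{proof}

\section{Theoretical results and convergence analysis}

In this section we assume
\begin{equation}\label{tol}
\eta_k>0,\qquad M_k\eta_k\to0,\qquad \frac{\log(1/\eta_k)}{M_k}\to0.
\end{equation}
This forces $M_k\to\infty$. Conversely, whenever $M_k\to\infty$ it holds with $\eta_k$ of order $M_k^{-2}$. Much smaller tolerances are allowed, for example $M_k=\lceil\sqrt{k+1}\,\rceil$ with the summable sequence $\eta_k=2^{-\lceil k^{1/3}\rceil}$.

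We show that, away from stationary points, the iterates often lie well inside the current sublevel set, and that each such visit may lower $R_k$ by an amount of order $1/M_k$. Put $d_r(x)=\operatorname{dist}(x,\mathbb R^n\setminus S(r))$. Call a pair $(C,a)$ \emph{admissible} if $C\subseteq\Omega$ is compact, $a\in\mathbb R$, and each $z\in C$ is nonstationary or satisfies $f(z)<a$. We fix such a pair for the next three propositions.

\begin{proposition}\label{geometry}
There are $\delta,\sigma,c_1>0$ and $\gamma\in(0,1/2)$ such that, for every $r\ge a$:
\begin{enumerate}
\item[(a)] $\|K^{S(r)}g\|\le(1-2\gamma)\|g\|$ if $g$ vanishes outside $\{x\in C\cap S(r):d_r(x)<\delta\}$;
\item[(b)] $|\{x\in C:r<f(x)\le r+w\}|\le c_1w$ for all $w>0$;
\item[(c)] if $x\in C$ and $d_r(x)\ge\delta$, then $B(x,\delta/2)\subseteq S(\max\{a,r-\sigma\delta/2\})$.
\end{enumerate}
\end{proposition}

\begin{proof}
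Hypertangent vectors form an open cone and $f$ is Lipschitz. So each $z\in C$ has a unit vector $u_z$ and a number $\epsilon_z>0$ with the following property. For all $x\in\Omega\cap B(z,\epsilon_z)$, $u\in B(u_z,\epsilon_z)$ and $0\le t\le\epsilon_z$, we have $x+tu\in\Omega$ and
\begin{equation}\label{cone}
\mbox{(I)}\quad f(x+tu)\le f(x)-\epsilon_zt\qquad\mbox{or}\qquad\mbox{(II)}\quad f(x+tu)<a,
\end{equation}
where the alternative depends only on $z$. Cover $C$ by the interiors of finitely many balls $B_z=B(z,\epsilon_z/2)$, and let $\sigma$ be the least of their $\epsilon_z$. Choose smooth $\phi_z\ge0$ supported in $B_z$, whose sum is at most one everywhere and equals one on $C$. Put $v=\sum\phi_zu_z$, let $L\ge1$ bound its partial derivatives, and set $\delta=\sigma/(2nL)$.

(a) Let $x\in C\cap S(r)\cap B_z$ with $d_r(x)<\delta$. The ball $B(x,d_r(x))$ lies in $S(r)\cap B(z,\epsilon_z)$. Applying (\ref{cone}) to each of its points gives
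$$
d_r(x+tu_z)\ge d_r(x)+\sigma t\qquad(0\le t\le\sigma).
$$
By Rademacher's theorem, $d_r$ is differentiable at almost every such $x$. There $\nabla d_r^Tv\ge\sigma$, and also $d_r(x)>0$, since otherwise the gradient would vanish. Proposition \ref{hardy} applies.

(b) Balls of type (II) do not meet this set. In a ball of type (I), each line parallel to $u_z$ meets it in a set of diameter at most $w/\sigma$. Integrate over the lines and sum over the balls.

(c) Let $x\in B_z$ and $y\in B(x,\delta/2)$. The point $y-\frac\delta2u_z$ lies in $S(r)\cap B(z,\epsilon_z)$. Apply (\ref{cone}) to it with $u=u_z$ and $t=\delta/2$.
\end{proof}

Call an index $k$ \emph{deep} if $x_k\in C$ and $d_{R_k}(x_k)\ge\delta$. Let $\mathcal E(C,a)$ be the event that $R_\infty>a$ and $x_k\in C$ for all large $k$.

\begin{proposition}\label{often}
Almost surely on $\mathcal E(C,a)$, the deep indices have positive lower density.
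\end{proposition}

\begin{proof}
Fix a multiple $k_0$ of $n$ with $M_{k_0}>2n$. It suffices to work on the event $\mathcal E_0$ that $R_\infty>a$ and $x_k\in C$ for all $k\ge k_0$. Each $R_k$ has finitely many possible values, so Proposition \ref{kernel}(b) shows inductively that $x_{k_0}$ has a bounded density $g_0$.

Let $T_j$ be the largest multiple of $n$ less than $M_{k_j}$, and put $k_{j+1}=k_j+T_j$. The window at $k_{j+1}$ contains $k_j,\dots,k_{j+1}$. Hence (\ref{sandwich}) holds throughout this block with the single level $\rho_j=R_{k_{j+1}}$. This level has at most $G_j=2+(\max f-\min f)/\eta_{k_{j+1}}$ possible values. Since $M_{k_{j+1}}\le3T_j$, condition (\ref{tol}) gives $\log G_j=o(T_j)$. The first $J$ blocks contain $N=(k_J-k_0)/n$ sweeps, so there are only $e^{o(N)}$ possible sequences $(\rho_0,\dots,\rho_{J-1})$.

Fix one of them, with all $\rho_j>a$. Let $\psi_j$ equal $1$ on $\{x\in C\cap S(\rho_j):d_{\rho_j}(x)<\delta\}$, equal $\gamma$ on the rest of $C\cap S(\rho_j)$, and vanish elsewhere. By Proposition \ref{geometry}(a) and the triangle inequality,
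$$
\|K^{S(\rho_j)}(\psi_jg)\|\le(1-\gamma)\|g\|.
$$
Let $D$ count the sweeps, among these $N$, that begin at a deep index. On $\mathcal E_0$, and when the fixed sequence occurs, a sweep in block $j$ that begins where $\psi_j=\gamma$ is counted by $D$, because $R_k\ge\rho_j$. So $\gamma^D$ is at most the product of the weights $\psi_j$ at the starting points of the sweeps. We apply Proposition \ref{compare}, bound the $L^1(Q)$ norm by the $L^2(Q)$ norm, and sum over the sequences:
$$
\E[\gamma^D1_{\mathcal E_0}]\le e^{o(N)}(1-\gamma)^N\|g_0\|.
$$
Choose $c>0$ with $\gamma^{-c}(1-\gamma)<1$. By Markov's inequality, the probabilities $\PP(\mathcal E_0,\,D\le cN)$ are summable over $J$. Thus almost surely on $\mathcal E_0$ we have $D>cN$ for all large $J$. Since $k_{J+1}/k_J$ is bounded, the result follows.
\end{proof}

\begin{proposition}\label{rare}
Almost surely on $\mathcal E(C,a)$, we have $\sum_{k\ \mathrm{deep}}M_k^{-2}<\infty$.
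\end{proposition}

\begin{proof}
Put $p=(\delta/\sqrt n)^n$ and $w_k=p/(4c_1M_k)$. Call a deep index $k$ \emph{active} if $2\eta_k\le w_k\le\sigma\delta/2$ and $R_k-w_k\ge a$. On $\mathcal E(C,a)$, all large deep indices are active. Let $Y_k$ be the event
$$
x_j\notin C\ \mbox{ for some }k<j\le k+2M_k,\qquad\mbox{or}\qquad R_{k+2M_k}\le R_k-w_k/2.
$$
We claim that $\PP(Y_k\mid\F_k)\ge p/2$ when $k$ is active.

Write $m=M_k$, $r=R_k$, $r'=r-w_k$ and $H=\{x\in C:r'<f(x)\le r\}$. Let $(z_j)_{j\ge k}$ be the walk in $S(r')\cup H$ started at $x_k$ and driven by the random numbers of the algorithm. By Proposition \ref{geometry}(c), the cube $Q_0$ with center $x_k$ and side $\delta/\sqrt n$ lies in $S(r')$. With probability $p$, the first trial of each of the first $n$ steps of this walk lies in $Q_0$. Restricted to that event, $z_{k+n}$ has density $1_{Q_0}$, so every later $z_j$ has density at most one. Consequently, with probability at least $p-2m|H|\ge p/2$, the walk does not visit $H$ up to time $k+2m$.

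Suppose that this happens and $Y_k$ fails. Then $x_j\in C$ and $R_j>r'$ for $k\le j\le k+2m$. We check by induction that $x_j=z_j$ in this range. If $x_j=z_j$, the two processes have the same trial points. The point $x_{j+1}$ lies in $C\cap S(r)\subseteq S(r')\cup H$, so $z_{j+1}$ exists and occurs no later in the list. It lies in $S(r')\subseteq S(R_j)$, so it occurs no earlier.

All these iterates therefore lie in $S(r')$. Since $M_{k+2m}\le2m$, we get $R_{k+2m}\le r'+\eta_k\le r-w_k/2$. This contradiction proves the claim.

Let $\tau_1$ be the first active index and $\tau_{i+1}$ the first one at or after $\tau_i+2M_{\tau_i}$. Sums below run over the finite $\tau_i$. On $\mathcal E(C,a)$, each sufficiently late occurrence of $Y_{\tau_i}$ lowers the reference value by at least $w_{\tau_i}/2$, and these decreases take place on disjoint intervals. As $R_k$ is bounded below, $\sum_i1_{Y_{\tau_i}}/M_{\tau_i}<\infty$. The claim and L\'evy's lemma give $\sum_i1/M_{\tau_i}<\infty$. Every active index lies in some interval $[\tau_i,\tau_i+2M_{\tau_i})$, and the sum of $M_k^{-2}$ over that interval is at most $2/M_{\tau_i}$.
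\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\{x_k\}$ be generated by \texttt{nmcs} with parameters satisfying (\ref{tol}).
\begin{enumerate}
\item[(i)] If $\sum_kM_k^{-2}=\infty$, then for every problem (\ref{problem}), almost surely $\{x_k\}$ has a Clarke stationary limit point $x_*$ such that
$$
f(x_*)=\lim_k R_k=\limsup_kf(x_k).
$$
In particular, $f(x_k)\to\min_\Omega f$ almost surely if all stationary points are global minimizers, as in every convex program.
\item[(ii)] If $\sum_kM_k^{-2}<\infty$, this conclusion fails almost surely for $f(x)=x^{(1)}$ on $\Omega=Q$.
\end{enumerate}
\end{theorem}

The equality in (i) matters: blind random sampling also has stationary limit points, simply because it accumulates everywhere.

\begin{proof}
(i) The weights $M_k^{-2}$ are nonincreasing. By summation by parts, their sum diverges over every set of positive lower density. Propositions \ref{often} and \ref{rare} then give $\PP(\mathcal E(C,a))=0$ for each admissible pair. Almost surely, none of these events occurs for the countably many admissible pairs in which $a$ is rational and $C$ is the intersection of $\Omega$ with a finite union of closed balls having rational centers and radii.

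Every limit point has value at most $R_\infty$. Suppose that no stationary limit point has value $R_\infty$. Nonstationarity is an open condition, by (I) in (\ref{cone}), so the stationary limit points form a compact set, possibly empty. Hence $f<a$ on this set for some rational $a<R_\infty$. The points that are nonstationary or have $f<a$ form a relatively open subset of $\Omega$ containing all limit points. By compactness, this subset contains a relative neighborhood $C$ of the limit points of the above form. Then $(C,a)$ is admissible and $\mathcal E(C,a)$ occurs, a contradiction.

(ii) Here $0<R_k\le1$. At iterations with $i(k)=1$ we have $f(x_{k+1})=U_kR_k$, where the $U_k$ are independent and uniform on $[0,1]$. Choose $k_0$ with $M_{k_0}\ge2n$, and put $T_j=\lfloor M_{k_j}/2\rfloor$ and $k_{j+1}=k_j+T_j$. Let $V_j$ be the largest $U_k$ with $k_j\le k<k_{j+1}$. There are at least $T_j/(2n)$ of these variables, and $M_k\le4T_j$ on this block. So
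$$
\E[-\log V_j]\le\frac{2n}{T_j}\le32n\sum_{k_j\le k<k_{j+1}}M_k^{-2}.
$$
Hence $\prod_jV_j>0$ almost surely. The window at $k_{j+2}$ contains $(k_j,k_{j+1}]$, which gives $R_{k_{j+2}}\ge V_jR_{k_{j+1}}$. Thus $R_\infty>0$, whereas $f=0$ at every stationary point.
\end{proof}

\section{Complexity results}

We now ask how much memory a given problem requires. We first prove that a polynomial amount suffices for convex programs, and then that a polynomial amount is needed.

\subsection{Fixed memory on convex programs}

Let $n\ge2$, let $\Omega$ and $f$ be convex with $f$ nonconstant, and let $x_0$ be uniform on a ball of radius $\varrho$ contained in $\Omega$. We take $M_k=M$ and $\eta_k=0$, so that the algorithm only compares function values. For $0<\varepsilon<1$, the target level is
$$
r_*=\min_\Omega f+\varepsilon\,(\max_\Omega f-\min_\Omega f).
$$
Let $\kappa$ bound the ratio of diameter to inradius of $S(r)$ for all $r\ge r_*$. By convexity, $S(r_*)$ contains a ball of radius $\varepsilon\varrho$, so $\kappa=\sqrt n/(\varepsilon\varrho)$ is always allowed. For a piecewise linear function with a unique minimizer on a polytope, $\kappa$ can be chosen independent of $\varepsilon$.

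The next statement is Theorem 1.1 of Kook and Vempala \cite{KV26}, after scaling and bounding the Poincar\'e constant by the squared diameter \cite{PW60}.

\begin{proposition}\label{gap}
There is an absolute constant $c>0$ with the following property. If $S$ is a convex body whose diameter is at most $\kappa$ times its inradius, and $g\in L^2(S)$ has mean zero, then $\frac1n\sum_i\|g-P_i^Sg\|^2\ge c\,n^{-3}\kappa^{-2}\|g\|^2$.
\end{proposition}

Without rounding we cannot enumerate the possible levels. We enumerate instead the times at which they are set, and this requires us to start the walk on the boundary of a sublevel set. Let $A_t(y,\cdot)$ be the law after $t$ steps of the walk in $S(f(y))$ started at $y$. All bounds below hold whichever coordinate comes first. Let $\ell_r(x)$ be the length of the shortest of the $n$ coordinate chords of $S(r)$ through $x$, and put $\ell(x)=\ell_{f(x)}(x)$. Applying (\ref{rank}) on each coordinate line gives
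\begin{equation}\label{thin}
|\{x\in\Omega:\ell(x)<\alpha\}|\le n\alpha .
\end{equation}

\begin{proposition}\label{boundary}
Let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] For all $t\ge0$ and Borel sets $E$, we have $\int_\Omega A_t(y,E)\,dy\le2^{n+1}\sqrt\alpha+\alpha^{-2n}|E|$.
\item[(b)] Let $r\ge r_*$ and $\ell_r(x)\ge\alpha$. After $t\ge2n$ steps, the walk in $S(r)$ from $x$ is within total variation distance
$2^n\sqrt\alpha+\alpha^{-2n}\exp\bigl(-c'(t/n-2)/(n^4\kappa^2)\bigr)$
of the uniform law, where $c'>0$ is absolute.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\ell_r$ is concave on $S(r)$. Consider a step from $x$ to $x'$, and let $0<u<1$. As $y$ runs over the chord, the points $ux+(1-u)y$ fill a proportion $1-u$ of it and satisfy $\ell_r\ge u\ell_r(x)$. Thus $\PP(\ell_r(x')<u\ell_r(x))\le u$, which gives $\E[\ell_r(x')^{-1/2}]\le2\ell_r(x)^{-1/2}$.

Suppose $\ell_r(x)\ge\alpha$. By Markov's inequality, the first $n$ chords all have length at least $\alpha^2$, except on an event of probability at most $\sum_{j<n}2^j\sqrt\alpha\le2^n\sqrt\alpha$. Off that event, the law after $t\le n$ steps is at most $\alpha^{-2n}$ times the law obtained by resampling those $t$ coordinates uniformly on $[0,1]$. For $t\ge n$, it has density at most $\alpha^{-2n}$ by Proposition \ref{kernel}(b).

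For (a), apply this with $r=f(y)$, integrate over $\{y:\ell(y)\ge\alpha\}$, and use (\ref{thin}) for the remaining $y$. For (b), subtract from the bounded density at time $n$ its mean over $S(r)$. The remainder has norm at most $\alpha^{-2n}$. By Proposition \ref{gap} and (\ref{sweep}), each further sweep multiplies this norm by at most $\exp(-c'/(n^4\kappa^2))$.
\end{proof}

\begin{theorem}\label{convex}
There is an absolute constant $C_0$ with the following property. Let $0<\beta<1/2$ and $\Lambda=\log\bigl(nM/(\varepsilon\varrho\beta)\bigr)$, and suppose that $M\ge C_0n^8\kappa^2\Lambda^2$. With probability at least $1-\beta$, \texttt{nmcs} reaches $R_k\le r_*$ within $C_0nM^2\Lambda$ iterations, each of which uses at most $C_0n^2\Lambda$ trial points. All later iterates then have value at most $r_*$.
\end{theorem}

\begin{proof}
The law of $x_0$, and the uniform laws on $S(r)$ for $r\ge r_*$, have densities at most $e^{n\Lambda}$. Put
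$$
J=\lceil32nM\Lambda\rceil,\quad N=4MJ,\quad\alpha=e^{-C_1n\Lambda},\quad\theta=\alpha^{2n+1},\quad\zeta=2^{n+2}e^{n\Lambda}\sqrt\alpha,
$$
where the absolute constant $C_1$ is so large that $2(N+1)(M+1)^2\zeta\le\beta/3$. Let $Z=\{x\in\Omega:\ell(x)<\theta\}$. By (\ref{thin}) and Proposition \ref{boundary}(a),
\begin{equation}\label{avoid}
\int A_t(y,Z)\,\mu(dy)\le\zeta\quad\mbox{for all $t\ge0$ and all laws $\mu$ on $\Omega$ with density at most $e^{n\Lambda}$.}
\end{equation}
By Proposition \ref{boundary}(b), applied with $\theta$, there is a multiple $T=O(n^8\kappa^2\Lambda)$ of $n$ with the following \emph{mixing property}: for $r\ge r_*$, the walk in $S(r)$ started outside $Z$ is within $\zeta$ of uniform after $T$ or more steps. Put $q=\lceil\log_2M\rceil+4$, so that $q!\ge8M$. For $C_0$ large, $(2q+1)T\le M$. Let $\tau$ be the first $k$ with $R_k\le r_*$, and let $\nu$ be the first $k$ with $x_k\in Z$.

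\emph{Part 1: the iterates avoid $Z$.} For $k\ge1$, let $s(k)$ be the smallest index in the window at $k-1$ whose value is $R_{k-1}$. Then $1\le k-s(k)\le M$, and (\ref{sandwich}) holds from $s(k)$ to $k$ with the level $f(x_{s(k)})$. If $s(k)\ge1$, then $s(s(k))<k-M$. Indeed, the value at $s(s(k))$ is at least $R_{k-1}$, so by minimality of $s(k)$ that index is outside the window at $k-1$.

On the event $\nu=k\le\tau$, one of three cases therefore occurs. We bound each by Proposition \ref{compare}, after fixing the indices involved.
\begin{itemize}
\item $k=0$ or $s(k)=0$. The probability is at most $\E[A_k(x_0,Z)]\le\zeta$.
\item $t=k-s(k)>M/2$. The probability is at most $\sup_yA_t(y,Z)$.
\item $t'=k-s(k)\le M/2$ and $t=s(k)-s(s(k))>M/2$. The probability is at most $\sup_y\int A_t(y,dx)A_{t'}(x,Z)$.
\end{itemize}
The suprema are over $y\notin Z$ with $f(y)>r_*$. Each is at most $2\zeta$, by the mixing property and (\ref{avoid}). Summing over $t$, $t'$ and $k\le N$ gives $\PP(\nu\le\min\{\tau,N\})\le\beta/3$.

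\emph{Part 2: the sublevel set shrinks.} Say that the epoch $[b,b+4M]$ \emph{fails} if
$$
\min\{\tau,\nu\}>b+4M\qquad\mbox{and}\qquad|S(R_{b+4M})|>\Bigl(1-\frac1{8M}\Bigr)|S(R_b)|.
$$
We show that this has probability at most $1/2$ given $\F_b$. Call $k\ge M$ \emph{fresh} if $R_k=f(x_j)$ for some $j$ with $k-M+T<j\le k$. In that case $R_{k+T}=R_k$.

Suppose first that the epoch fails and no index in $[b+M,b+2M]$ is fresh. For $0\le j\le q$, let $m_j$ be the largest value over the times $(b+2jT,b+(2j+1)T]$. Then $m_j=R_{b+2jT+M}$, so $m_0\ge m_1\ge\dots\ge m_q>r_*$. Fix the index $s\in(b,b+T]$ at which $m_0$ is attained. Proposition \ref{compare} compares the path from $s$ to $b+M$ with the walk in $S(f(x_s))$.

For that walk, condition on the path up to time $b+(2j-1)T$, where $j\ge1$. If its position is then outside $Z$, the law of $m_j$ is within $\zeta$ of its law under a uniform start. The latter law does not depend on $j$, because $n$ divides $T$. It has no atom above $r_*$, because level sets of a convex function above its minimum are null. Coupling successively with $q$ independent variables, we see that the walk avoids $Z$ and has $m_1\ge\dots\ge m_q>r_*$ with probability at most $1/q!+q\zeta$. Summing over $s$ bounds this case by $1/8+M\zeta$.

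In the remaining case, let $k$ be the first fresh index in $[b+M,b+2M]$. This is a stopping time, and we may assume $k<\min\{\tau,\nu\}$. Put $r=R_k$, and let $r'\ge r_*$ be the least level with $|S(r')|\ge(1-\frac1{8M})|S(r)|$. Either $r'=r_*$ or equality holds. Drive the walk in $S(r)$ from $x_k$ by the random numbers of the algorithm. The two paths agree up to time $k+T$. By the mixing property, with probability at least $7/8-\zeta$ the next $M$ points of the walk lie in $S(r')$. On this event the algorithm follows the walk for as long as its reference value exceeds $r'$. Hence $R_{k+T+M}\le r'$, and the epoch does not fail. The total probability of failure is at most $1/4+(M+1)\zeta\le1/2$.

\emph{Part 3: counting.} Divide $[0,N]$ into $J$ epochs. If $\min\{\tau,\nu\}>N$, then $|S(R_N)|\ge e^{-n\Lambda}$, so at most $8nM\Lambda\le J/4$ epochs do not fail. By Part 2 and the Azuma--Hoeffding inequality, this has probability at most $e^{-J/8}\le\beta/3$. Together with Part 1, this gives $\tau\le N$ and $\tau<\nu$ with probability at least $1-2\beta/3$. Before time $\nu$, every chord has length at least $\theta$. By Proposition \ref{kernel}(c), outside a further event of probability $\beta/3$, each iteration before $\min\{\nu,N\}$ uses $O(\log(N/(\beta\theta)))=O(n^2\Lambda)$ trials.
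\end{proof}

\subsection{Comparison with short memory}

The last theorem shows that random backtracking and a summable tolerance do not suffice by themselves.

\begin{theorem}\label{short}
Apply \texttt{nmcs} to $\lambda f$, where $\lambda>0$ and $f$ is given by (\ref{example}). Suppose that $M_k\le M\le1/(20\sigma)$ for an integer $M$ and all $k$, that $\eta=\sum_k\eta_k<\infty$, and that $x_0\in B((\frac12,\frac12),\varrho)$. With probability at least $1-100M^2(\varrho+\eta/\lambda)$, all iterates lie in $[\frac14,\frac34]^2$ and converge to a nonstationary point.
\end{theorem}

\begin{proof}
Dividing all values and tolerances by $\lambda$, we may assume $\lambda=1$. We may also assume $\varrho\le1/8$. Consider the process that ignores the bounds and samples uniformly from the whole chord of $\{f\le R_k\}$ in $\mathbb R^2$. It can be coupled to agree with the algorithm for as long as its chords lie in $Q$.

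Let $c_k$ be the value of the coordinate kept fixed at iteration $k$, and put $h_k=R_k-2\sigma c_k\ge0$. If the other coordinate is $c_k+u$, then $f=2\sigma c_k+|u|+\sigma u$. So $c_{k+1}=c_k+u_k$, with $u_k$ uniform on $[-h_k/(1-\sigma),h_k/(1+\sigma)]$. Consequently
$$
|u_k|\le1.06\,h_k,\qquad\E[u_k\mid\F_k]=-\frac{\sigma h_k}{1-\sigma^2},\qquad h_{k+1}=h_k-2\sigma u_k-(R_k-R_{k+1}).
$$
Also $f(x_{k+1})=R_k-U_kh_k$, where $U_k$ is uniform on $[0,1]$ and independent of $\F_k$.

Fix $k$ and let $D=R_k-R_{k+M}$. Since $\sigma M\le1/20$, for $k\le j\le k+M$ we have $h_j\le(1+2.12\sigma)^Mh_k\le1.12\,h_k$. It follows that $2\sigma\sum_{k\le j<k+M}|u_j|\le0.12\,h_k$, and hence $h_j\ge0.88\,h_k-D$.

Let $U=\min_{k\le j<k+M}U_j$. The window at $k+M$ starts after $k$, so $D\ge U(0.88\,h_k-D)-\eta_{k+M}$. Therefore $2D\ge0.88\,Uh_k-\eta_{k+M}$. As $\E U=1/(M+1)\ge1/(2M)$,
$$
\E[h_{k+M}\mid\F_k]\le\Bigl(1+2.25\,\sigma^2M-\frac{0.22}M\Bigr)h_k+\eta_{k+M}\le\Bigl(1-\frac1{5M}\Bigr)h_k+\eta_{k+M}.
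$$
Since $h_0\le2\varrho+\eta_0$, we obtain $\sum_i\E h_{iM}\le5M(2\varrho+\eta)$, and thus $\E\sum_k1.06\,h_k\le6M^2(2\varrho+\eta)$. By Markov's inequality, $\sum_k1.06\,h_k\le1/8$ with the stated probability. On that event all chords lie in $[\frac14,\frac34]^2$, and $c_k$ converges. The iterates then converge to a point other than the origin, which is the only stationary point.
\end{proof}

For (\ref{example}) we have $[0,\min\{1,r/2\}]^2\subseteq S(r)\subseteq[0,\min\{1,r/\sigma\}]^2$, so we may take $\kappa=6/\sigma$. With $\eta_k=0$ and $\varrho=\sigma^2/2$, Theorems \ref{convex} and \ref{short} apply to the same algorithm, problem and initial law. If $M\le1/(20\sigma)$, then with probability at least $7/8$ no iterate ever has value below $\sigma/2$. If $M$ is a large constant times $\sigma^{-2}\log^2(1/(\sigma\varepsilon))$, then with probability at least $7/8$ the level $r_*$ is reached after a number of evaluations polynomial in $1/\sigma$ and $\log(1/\varepsilon)$.

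\section{Conclusions}

The max-type nonmonotone rule enlarges the class of problems that coordinate search can solve. With random backtracking and enough memory, the coordinate directions suffice for nonsmooth objectives and for constraints whose geometry is unknown. Bounded memory does not suffice for all problems, and the admissible rate of growth is given exactly by $\sum M_k^{-2}=\infty$.

Some questions remain open. In the nonconvex case, Theorem \ref{main} gives one stationary limit point and does not show that all limit points are stationary. Its proof needs a positive tolerance, which we removed only in the finite-time convex result. The exponents in Theorem \ref{convex} are large, and we make no claim of practical efficiency; our bounds place the memory required for (\ref{example}) between the orders $\sigma^{-1}$ and $\sigma^{-2}$, up to logarithms. Finally, we do not know whether the deterministic step halving of \cite{FP18} has similar properties.

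\end{document}
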